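# Stability of Naturally Quasi-Functional Set-Valued Optimization Problems: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Wang and Lin (2016) stated that the minimal and weak minimal point sets of finite-dimensional, naturally quasi-functional set-valued problems converge in the sense of Painlevé–Kuratowski, provided that the epigraphs converge, the limit objective is strictly naturally quasi-functional and rotund-valued, and certain continuity and boundedness conditions hold. We give a short proof of the lower half of this statement under fewer assumptions, using the connectedness of lower sections of epigraphs. The upper half is false as stated. We prove that, under the same assumptions, it holds exactly when all cluster points of the perturbed sets lie in the image of the limit problem. We also characterize the limit problems for which this is automatic, and correct the companion statements on Henig minimal points and minimizers.

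**Keywords** Set-valued optimization problems · Painlevé–Kuratowski convergence · Natural quasi-functions · Connected sections · Minimal point sets · Minimizer sets

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31

## 1 Introduction

A basic stability question in optimization is whether solutions converge when the data do. For vector-valued problems it goes back to Attouch and Riahi [1]. Lucchetti and Miglierina [2] and Miglierina and Molho [3] treated convex problems, Oppezzi and Rossi [4] introduced a vector gamma-convergence, and Lalitha and Chatterjee [5] passed to properly quasiconvex objectives.

For set-valued problems, Huang [6] obtained early results. More recently, Peng et al. [7] applied recession cones to set optimization, and Han [8] proved a cone upper semicontinuity result for weak minimal points of cone sequentially compact sets. Our subject is the main theorem of Li, Wang and Lin [9, Theorem 3.4]. It asserts the Painlevé–Kuratowski convergence of the minimal and weak minimal point sets under the hypotheses called (S) below. Its proof uses recession cones to bound the perturbed sublevel sets, shows that the upper images are closed and convergent, obtains their convexity from a result of Kuroiwa [10], and then invokes the stability theorem for convex sets from [2].

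The aim of this paper is to replace that route by a direct argument. **The theorem cannot be proved exactly as printed, because its upper inclusion is false** (Example 3.1). We prove its lower inclusion at full strength, and its whole conclusion in every instance of (S) in which that conclusion is true (Theorems 3.1 and 3.2). The idea is that the part of the limit epigraph lying below a weak minimal point is a single point. The corresponding parts of the perturbed epigraphs are connected, so they shrink to that point, and each of them eventually contains a minimizer. This needs no recession cones, no convexity or convergence of the images, and no earlier stability theorem.

The tools are classical. Lemma 2.1 is a form of the result on limits of connected sets in [11, Corollary 4.12]. A scalar relative of Proposition 3.1 is the stability of bounded solution sets of quasiconvex programs, recalled in [12, Lemma 6.1]. Choosing a minimal point below an approximating point is the usual domination argument [13], and dilating cones are due to Henig [14]. Lemma 2.4 and Proposition 3.2 adapt arguments from [9, Lemma 2.3 and Theorem 3.2], the first of which was motivated by [3]. What we add is the use of connected epigraph sections in this problem, together with the corrections. We know of no earlier record of either.

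Section 2 fixes the notation and proves four short lemmas. Section 3 deals with minimal point sets and Sect. 4 with minimizer sets. Section 5 concludes.

## 2 Preliminaries

Let $P\subseteq\mathbb R^l$ be a pointed, closed and convex cone with nonempty interior. Write $a\le b$ if $b-a\in P$, and $a<b$ if $b-a\in\operatorname{int}P$. Fix $e\in\operatorname{int}P$ and a linear functional $\varphi$ that is positive on $P\setminus\{0\}$. Such a functional exists because $P$ is closed, convex and pointed.

**Definition 2.1** A point $y$ of a set $D\subseteq\mathbb R^l$ is

(i) *minimal* if no $w\in D\setminus\{y\}$ satisfies $w\le y$;

(ii) *weak minimal* if no $w\in D$ satisfies $w<y$;

(iii) *Henig minimal* if $(D-y)\cap(-Q)=\{0\}$ for some convex cone $Q$ with $P\setminus\{0\}\subseteq\operatorname{int}Q$.

The sets of such points satisfy $\operatorname{HMin}D\subseteq\operatorname{Min}D\subseteq\operatorname{WMin}D$.

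The problem $(A,F)$ consists in minimizing a mapping $F:\mathbb R^k\rightrightarrows\mathbb R^l$ with nonempty values over a nonempty set $A\subseteq\mathbb R^k$. Graphs and epigraphs are taken over the feasible set:
$$\operatorname{gph}F=\{(x,y):x\in A,\ y\in F(x)\},\qquad \operatorname{epi}F=\{(x,y):x\in A,\ y\in F(x)+P\}.$$
A pair $(x,y)\in\operatorname{gph}F$ is a *minimizer*, *weak minimizer* or *Henig minimizer* if $y$ is a point of $F(A)$ of the corresponding kind. These pairs form the sets $\mathrm E(A,F)$, $\mathrm E_w(A,F)$ and $\mathrm E_H(A,F)$. For $\alpha\in\mathbb R^l$, the *sublevel set* and the *lower section* at $\alpha$ are
$$F^\alpha=\{x:(x,\alpha)\in\operatorname{epi}F\},\qquad L(\alpha)=\{(u,v)\in\operatorname{epi}F:v\le\alpha\}.$$
For problems $(A_n,F_n)$ we write $F_n^\alpha$ and $L_n(\alpha)$.

**Definition 2.2** A point belongs to $\liminf_nD_n$ (resp. $\limsup_nD_n$) if each of its neighborhoods meets $D_n$ for all large $n$ (resp. for infinitely many $n$). We write $D_n\to D$ if $\limsup_nD_n\subseteq D\subseteq\liminf_nD_n$. This is *Painlevé–Kuratowski convergence*, and its limits are closed.

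**Definition 2.3** (see [9,10]) Let $A$ be convex. The mapping $F$ is a *naturally quasi-$P$-function* (NQF) if, for all $(x_1,y_1),(x_2,y_2)\in\operatorname{gph}F$ and $\lambda\in[0,1]$, there are $\eta\in[0,1]$ and $w\in F(\lambda x_1+(1-\lambda)x_2)$ with
$$w\le\eta y_1+(1-\eta)y_2 .$$
It is *strictly* so (SNQF) if this holds with $<$ whenever $x_1\ne x_2$ and $0<\lambda<1$. It is *rotund-valued* if each $F(x)$, $x\in A$, is convex and $]a,b[$ meets $\operatorname{int}F(x)$ for all distinct $a,b\in F(x)$.

SNQF mappings are NQF, and single-valued mappings are rotund-valued. We use the following assumptions.

- **(H1)** $\operatorname{epi}F_n\to\operatorname{epi}F$.
- **(H2)** Each $A_n$ is convex, and each $F_n$ is NQF with closed graph.
- **(H3)** $A$ is convex, and $F$ is SNQF and rotund-valued.

The hypotheses of [9, Theorem 3.4] are:

- **(S)** (H1) and (H3) hold; $A$ and $A_n$ are closed and convex, with $A_n\to A$; $F$ and $F_n$ are upper semicontinuous (u.s.c.) and compact-valued; each $F_n$ is NQF; and every nonempty $F^\alpha$ has recession cone $\{0\}$.

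If $F$ is u.s.c. and compact-valued on a closed set $A$, then
$$(u_j,w_j)\in\operatorname{gph}F,\ \ u_j\to u\quad\Longrightarrow\quad\text{a subsequence of }\{w_j\}\text{ converges to a point of }F(u),\tag{1}$$
because $d(w_j,F(u))\to0$. The graph and the epigraph of such a mapping are therefore closed. In particular, (S) implies (H1)–(H3).

**Lemma 2.1** *Let $U$ be a bounded open subset of a Euclidean space. Let $C_n$ be connected sets that meet $U$ for large $n$ and satisfy $\limsup_nC_n\subseteq U$. Then $C_n\subseteq U$ for large $n$.*

*Proof* Otherwise, by connectedness, infinitely many $C_n$ meet the compact set $\partial U$. Then $\partial U$ contains a point of $\limsup_nC_n$, although $U\cap\partial U=\emptyset$. □

**Lemma 2.2** *If $A$ is convex and $F$ is NQF, then $F^\alpha$ is convex and $L(\alpha)$ is connected.*

*Proof* If $y_1,y_2\le\alpha$ in Definition 2.3, then $w\le\alpha$. So $F^\alpha$ is convex. Each $(u,v)\in L(\alpha)$ is joined by a segment within $L(\alpha)$ to the point $(u,\alpha)$ of the convex set $F^\alpha\times\{\alpha\}\subseteq L(\alpha)$. □

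**Lemma 2.3** *If $\operatorname{gph}F$ is closed and $L(\alpha)$ is nonempty and bounded, then $L(\alpha)$ contains a minimizer.*

*Proof* The set $\{(u,v)\in\operatorname{gph}F:v\le\alpha\}\subseteq L(\alpha)$ is nonempty and compact. Choose $(u,v)$ in it with $\varphi(v)$ least. A point $w\in F(A)\setminus\{v\}$ with $w\le v$ would satisfy $w\le\alpha$ and $\varphi(w)<\varphi(v)$, which is impossible. □

**Lemma 2.4** *Let $A$ be convex, $F$ be SNQF and $(x,y)\in\mathrm E_w(A,F)$. If $F$ is rotund-valued, or if $y\in\operatorname{Min}F(A)$, then $L(y)=\{(x,y)\}$.*

*Proof* Let $(u,v)\in L(y)$, and take $w\in F(u)$ with $w\le v\le y$. If $u\ne x$, then some $w'\in F(\frac{u+x}2)$ satisfies $w'<\eta w+(1-\eta)y\le y$, contrary to weak minimality. So $u=x$.

If $w\neq y$, then $y$ is not minimal, and rotundity gives $w'\in\,]w,y[\,\cap\operatorname{int}F(x)$. For small $t>0$ we have $w'-te\in F(x)$ and $w'-te<y$, again a contradiction. So $w=y$, and hence $v=y$. □

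Under (S), each $F^\alpha$ is closed and convex. The recession cone condition thus says that all the sets $F^\alpha$ are bounded [15, Theorem 8.4].

## 3 Stability of the Minimal Point Sets

We begin with the lower inclusion.

**Proposition 3.1** *Assume (H1) and (H2). Let $(x,y)\in\operatorname{epi}F$, and let $U$ be a bounded open set containing $L(y)$. Then, for all large $n$, the set $U$ contains a nonempty lower section of $(A_n,F_n)$, and hence a minimizer of $(A_n,F_n)$.*

*Proof* Take $(x_n,y_n)\in\operatorname{epi}F_n$ converging to $(x,y)\in U$. The section $L_n(y_n)$ contains $(x_n,y_n)$ and is connected by Lemma 2.2. By (H1) and the closedness of $P$,
$$\limsup_nL_n(y_n)\subseteq L(y)\subseteq U.$$
Lemma 2.1 gives $L_n(y_n)\subseteq U$ for large $n$, and Lemma 2.3 gives the minimizer. □

**Theorem 3.1** *Assume (H1)–(H3). Then $\mathrm E_w(A,F)=\mathrm E(A,F)\subseteq\liminf_n\mathrm E(A_n,F_n)$. Consequently,*
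$$\operatorname{WMin}F(A)=\operatorname{Min}F(A)\subseteq\liminf_n\operatorname{Min}F_n(A_n)\subseteq\liminf_n\operatorname{WMin}F_n(A_n).$$

*Proof* Let $(x,y)$ be a weak minimizer. By Lemma 2.4, $L(y)=\{(x,y)\}$. So $(x,y)$ is a minimizer, and Proposition 3.1 applies to every open ball centered at it. □

We turn to the upper inclusion.

**Proposition 3.2** *Assume (H1), and let $y\in\limsup_n\operatorname{WMin}F_n(A_n)$. Then no $w\in F(A)$ satisfies $w<y$.*

*Proof* Let $y_j\in\operatorname{WMin}F_{n_j}(A_{n_j})$ converge to $y$. Suppose that $(u,w)\in\operatorname{gph}F$ and $w<y$. Take $(u_n,w_n)\in\operatorname{epi}F_n$ converging to $(u,w)$. For large $j$, some $z\in F_{n_j}(u_{n_j})$ satisfies $z\le w_{n_j}<y_j$, a contradiction. □

We can now state the correct form of [9, Theorem 3.4].

**Theorem 3.2** *Assume (H1)–(H3), as is the case under (S). Let $M_n=\operatorname{Min}F_n(A_n)$ for all $n$, or $M_n=\operatorname{WMin}F_n(A_n)$ for all $n$. Then*
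$$M_n\to\operatorname{Min}F(A)=\operatorname{WMin}F(A)\quad\Longleftrightarrow\quad\limsup_nM_n\subseteq F(A).$$

*Proof* Necessity is clear. Conversely, if $\limsup_nM_n\subseteq F(A)$, then Proposition 3.2 and Theorem 3.1 give
$$\limsup_nM_n\subseteq\operatorname{WMin}F(A)=\operatorname{Min}F(A)\subseteq\liminf_nM_n.\qquad\square$$

This completes the main argument. The next example shows that the condition on the right does not follow from (S).

**Example 3.1** Let $P=\mathbb R^2_+$, $A_n=A=[0,1]$, and
$$F(x)=(x,x),\qquad F_n(x)=(x,\max\{x,1-nx\}).$$
These mappings are single-valued and continuous, with bounded sublevel sets. Each $F_n$ has convex components, so it is NQF. The mapping $F$ is SNQF because both of its components increase strictly.

The closed set $\operatorname{epi}F$ contains every $\operatorname{epi}F_n$. Given $(x,z)\in\operatorname{epi}F$, put $x_n=\max\{x,\frac1{n+1}\}$. Then $F_n(x_n)=F(x_n)$, so the points $(x_n,\,z+(x_n-x)(1,1))$ lie in $\operatorname{epi}F_n$, and they converge to $(x,z)$. Hence (S) holds.

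The point $F_n(0)=(0,1)$ is minimal in $F_n(A_n)$ for every $n$, since all other values have a positive first coordinate. But
$$\operatorname{Min}F(A)=\operatorname{WMin}F(A)=\{(0,0)\}.$$
So both conclusions of [9, Theorem 3.4] fail, as do those of [9, Theorems 3.2 and 4.1].

**Remark 3.1** The proof of [9, Theorem 3.2] infers from $y\notin\operatorname{WMin}F(A)$ that $w<y$ for some $w\in F(A)$. This inference presupposes $y\in F(A)$.

The missing condition can be secured by an assumption on the data.

**Theorem 3.3** *Assume (H1)–(H3) and that every $F^\alpha$ is bounded, as is the case under (S). Suppose that one of the following holds:*

(a) $\limsup_n\operatorname{gph}F_n\subseteq\operatorname{gph}F$;

(b) $\operatorname{WMin}(F(A)+P)\subseteq F(A)$.

*Then $\operatorname{Min}F_n(A_n)\to\operatorname{Min}F(A)$ and $\operatorname{WMin}F_n(A_n)\to\operatorname{WMin}F(A)$.*

*Proof* Let $(x_j,y_j)\in\mathrm E_w(A_{n_j},F_{n_j})$ with $y_j\to y$. By Theorem 3.2 it suffices to show that $y\in F(A)$.

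Adding a large multiple of $e$ to a value of $F$, we find $(u,\alpha)\in\operatorname{epi}F$ with $y<\alpha$. Take $(u_n,\alpha_n)\in\operatorname{epi}F_n$ converging to $(u,\alpha)$. The convex sets $F_n^{\alpha_n}$ contain $u_n$, and their upper limit lies in $F^\alpha$. By Lemma 2.1 they eventually lie in any given open ball containing $F^\alpha$. Since $y_j<\alpha_{n_j}$ for large $j$, the sequence $\{x_j\}$ is bounded. For a cluster point $x$ of it,
$$(x,y)\in\limsup_n\operatorname{gph}F_n\subseteq\operatorname{epi}F.$$
Under (a), $y\in F(x)$. Under (b), Proposition 3.2 gives $y\in\operatorname{WMin}(F(A)+P)\subseteq F(A)$. □

Condition (a) holds, for instance, when single-valued mappings $F_n$ converge continuously to $F$ and $A_n\to A$. Condition (b) involves only the limit problem, and it is the best possible condition of that kind.

**Theorem 3.4** *Let $(A,F)$ meet the requirements that (S) places on the limit problem. Then $\operatorname{Min}F_n(A_n)\to\operatorname{Min}F(A)$ for every sequence satisfying (S) if and only if (b) holds. The same is true with $\operatorname{WMin}$ in place of $\operatorname{Min}$.*

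*Proof* Sufficiency is Theorem 3.3. Suppose that $y\in\operatorname{WMin}(F(A)+P)\setminus F(A)$, and write $y=y_0+p$ with $y_0\in F(A)$ and $p\in P$. Then $y_0$ is weak minimal in $F(A)$, hence minimal by Lemma 2.4. Put
$$q_n=p-e/n,\qquad A_n=A,\qquad F_n(x)=F(x)+\{tq_n:0\le t\le1\}.$$
Adding a fixed segment preserves upper semicontinuity, compactness of the values and the NQF property. Moreover, $\operatorname{epi}F$ is closed and
$$\operatorname{epi}F\subseteq\operatorname{epi}F_n\subseteq\operatorname{epi}F-(0,e/n).$$
So (S) holds.

We claim that $y_0+q_n$ is minimal in $F_n(A)$. Let $w+tq_n\le y_0+q_n$ with $w\in F(A)$ and $t\in[0,1]$. Then $w\le y-(1-t)e/n$, and the weak minimality of $y$ forces $t=1$. Thus $w\le y_0$, so $w=y_0$, which proves the claim. Since $y_0+q_n\to y\notin F(A)$, both convergence statements fail. □

**Remark 3.2** Condition (b) always holds when $l=1$. It also holds for $P=\mathbb R^2_+$, $A=\mathbb R$ and $F(x)=(\exp x,\exp(-x))$. It fails whenever $l\ge2$ and $F(A)$ is compact. To see this, take $p\in\partial P\setminus\{0\}$ and a nonzero linear functional $\psi$ with $\psi\ge0$ on $P$ and $\psi(p)=0$. If $y_0$ minimizes $\psi$ on $F(A)$, then the whole ray $y_0+\mathbb R_+p$ lies in $\operatorname{WMin}(F(A)+P)$.

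Henig minimal points are obtained by applying Lemma 2.1 once more, now varying the cone.

**Proposition 3.3** *Let $A$ be closed and convex, and let $F$ be u.s.c., compact-valued and NQF. If a bounded open set $U$ contains a nonempty section $L(\alpha)$, then $U$ contains a Henig minimizer of $(A,F)$.*

*Proof* For $m\ge1$ let
$$Q_m=\{v\in\mathbb R^l:m\,d(v,P)\le\varphi(v)\}.$$
This is a closed convex cone with $P\setminus\{0\}\subseteq\operatorname{int}Q_m$. It is pointed because $\varphi>0$ on $Q_m\setminus\{0\}$. The mapping $F$ is also NQF with respect to $Q_m$. Hence, by Lemma 2.2, the sets
$$L^m=\{(u,v):u\in A,\ v\in F(u)+Q_m,\ \alpha-v\in Q_m\}\supseteq L(\alpha)$$
are connected.

Let $(u_j,v_j)\in L^{m_j}$ converge to $(u,v)$, with $m_j\to\infty$. Choose $w_j\in F(u_j)$ with $v_j-w_j\in Q_{m_j}$. By (1) we may assume that $w_j\to w\in F(u)$. The definition of $Q_{m_j}$ gives $w\le v\le\alpha$ in the limit. Thus $\limsup_mL^m\subseteq L(\alpha)$, and Lemma 2.1 gives $L^m\subseteq U$ for some $m$. By Lemma 2.3 for the cone $Q_m$, the set $L^m$ contains a minimizer with respect to $Q_m$. This is a Henig minimizer. □

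**Theorem 3.5** *Assume (H1). Let each $A_n$ be closed and convex, and each $F_n$ be u.s.c., compact-valued and NQF. If every $F^\alpha$ is bounded, or if (H3) holds, then*
$$\operatorname{Min}F(A)\subseteq\liminf_n\operatorname{HMin}F_n(A_n).$$
*Under (H3), moreover, $\operatorname{HMin}F_n(A_n)\to\operatorname{Min}F(A)$ if and only if $\limsup_n\operatorname{HMin}F_n(A_n)\subseteq F(A)$. This is so if, in addition, every $F^\alpha$ is bounded and (a) or (b) holds.*

*Proof* Let $y\in\operatorname{Min}F(A)$. Then $L(y)=F^y\times\{y\}$, and $F^y$ is bounded, either by assumption or by Lemma 2.4. Apply Propositions 3.1 and 3.3 with $U=V\times W$, where $V$ is an open ball containing $F^y$ and $W$ is any open ball centered at $y$. This proves the inclusion. The equivalence follows as in Theorem 3.2, and the last assertion follows from Theorem 3.3. □

The inclusion contains both parts of [9, Theorem 3.1]. For u.s.c. mappings $F_n$, it also contains the lower half of [9, Theorem 3.5]. That theorem concerns *strictly properly quasi-$P$-functions*, for which
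$$F(x_i)\subseteq F(\lambda x_1+(1-\lambda)x_2)+\operatorname{int}P\quad\text{for }i=1\text{ or }i=2$$
whenever $x_1\ne x_2$ and $0<\lambda<1$. Such mappings are SNQF. The theorem claims convergence to $\operatorname{HMin}F(A)$, which is false in general.

**Example 3.2** Let $P=\mathbb R^2_+$, $A_n=A=[0,1]$ and $F_n(x)=F(x)=(x,x)+\mathbb B$, where $\mathbb B$ is the closed unit disk. The hypotheses of [9, Theorem 3.5] hold, as do (S) and (a).

For $0<\theta<\pi/2$, the point $y_\theta=-(\cos\theta,\sin\theta)$ is the unique minimum point on $F(A)$ of a linear functional that is positive on $P\setminus\{0\}$. So it is Henig minimal. The limit $y_0=(-1,0)$ is not, because the direction of $y_\theta-y_0$ tends to $(0,-1)$, which lies in $-\operatorname{int}Q$ for every cone $Q$ allowed in Definition 2.1. Thus $\operatorname{HMin}F(A)$ and $\mathrm E_H(A,F)$ are not closed, and cannot be Painlevé–Kuratowski limits. This refutes [9, Theorems 3.5 and 4.2].

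**Remark 3.3** Upper semicontinuity of $F_n$ is assumed in [9, Theorems 3.1 and 3.3] but omitted from [9, Theorem 3.5]. Without it, the lower half fails too. Take $P=\mathbb R_+$, $A_n=A=[0,1]$, $F(x)=x$, $F_n(0)=1/n$ and $F_n(x)=x$ for $x>0$. The listed hypotheses hold and $\operatorname{HMin}F(A)=\{0\}$, but $F_n(A_n)=\,]0,1]$ has no minimal point.

## 4 Stability of the Minimizer Sets

Proposition 3.1 already works with pairs, so the minimizer sets need little further argument.

**Theorem 4.1** *Assume (H1)–(H3). Let $N_n=\mathrm E(A_n,F_n)$ for all $n$, or $N_n=\mathrm E_w(A_n,F_n)$ for all $n$. Then*
$$\mathrm E_w(A,F)=\mathrm E(A,F)\subseteq\liminf_nN_n.$$
*Moreover, $N_n\to\mathrm E(A,F)$ if and only if $y\in F(A)$ for every $(x,y)\in\limsup_nN_n$. This is so under (a) or (b).*

*Proof* The inclusion is Theorem 3.1, and necessity is clear. Let $(x,y)\in\limsup_nN_n$. Then $(x,y)\in\operatorname{epi}F$, and by Proposition 3.2 no $w\in F(A)$ satisfies $w<y$. Hence either (a) or (b) gives $y\in F(A)$.

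Whenever $y\in F(x')$ with $x'\in A$, the pair $(x',y)$ is a weak minimizer. Lemma 2.4 then gives $(x,y)\in L(y)=\{(x',y)\}$, so $(x,y)\in\mathrm E(A,F)$. □

**Theorem 4.2** *Assume (H1). Let $A$ be convex and $F$ be SNQF. Let each $A_n$ be closed and convex, and each $F_n$ be u.s.c., compact-valued and NQF. Then*
$$\mathrm E_H(A,F)\subseteq\mathrm E(A,F)\subseteq\liminf_n\mathrm E_H(A_n,F_n).$$
*If $F$ is also rotund-valued, then Theorem 4.1 holds with $N_n=\mathrm E_H(A_n,F_n)$.*

*Proof* For $(x,y)\in\mathrm E(A,F)$, Lemma 2.4 gives $L(y)=\{(x,y)\}$. Apply Propositions 3.1 and 3.3 to the open balls centered at $(x,y)$. The rest of the proof of Theorem 4.1 uses only $N_n\subseteq\mathrm E_w(A_n,F_n)$. □

## 5 Conclusions

The lower half of the stability theorem of Li, Wang and Lin follows from the connectedness of lower sections. It needs only (H1)–(H3), so convergence of the feasible sets, bounded sublevel sets and compact values can all be dropped. The upper half is false as stated. Under (H1)–(H3) it holds exactly when the cluster points of the perturbed minimal or weak minimal sets lie in $F(A)$. Under the original hypotheses it holds for all perturbations exactly when $\operatorname{WMin}(F(A)+P)\subseteq F(A)$.
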